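# MIXTURES OF GAMMA DISTRIBUTIONS AND THE NUMBER OF PHASES NEEDED TO MATCH MOMENTS

Claude

*Autonomous unpublished manuscript*

Key words and phrases: moment-type estimator, moment matrices, phase-type distributions, Erlang mixtures, minimal order.

## ABSTRACT

Suppose that $k$ given moments are to be reproduced by the absorption time of a Markov chain with as few states as possible. We show that the first $k$ moments of any phase-type distribution with $N$ phases, cycles allowed, are those of a mixture of gamma distributions with a common shape at most $CkN$, where $C$ is an absolute constant. The order $kN$ is best possible for all $k\ge2$ and $N\ge3$. The same moments can be matched without cycles by using at most $Ck(N+k)$ phases, and this order is best possible when $N\ge k\ge3$. It follows that the moment matrices behind Carriere's moment-type estimator determine the least number of phases up to a factor that depends only on the number of moments. With $\rho$ components and the smallest admissible integer shape, that estimator has at most $C\rho^2$ times as many phases as any phase-type distribution with the same $2\rho-1$ empirical moments. The order $\rho^2$ is attained.

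## 1. INTRODUCTION

Suppose that $\hat m_1,\hat m_2,\ldots$ are the empirical moments of $n$ distinct positive observations. Let $G_\alpha$ denote a gamma variable with shape $\alpha$ and scale 1, so that $E(G_\alpha^j)=(\alpha)_j=\alpha(\alpha+1)\cdots(\alpha+j-1)$. A *gamma mixture of shape $\alpha$* is the law of $\Theta G_\alpha$, where $\Theta\ge0$ is independent of $G_\alpha$. Carriere (1993) estimated the distribution function by a gamma mixture with $\rho\le n$ components whose first $2\rho-1$ moments are the empirical ones. Put $r_0=1$ and

$$r_j=\hat m_j/(\alpha)_j,\qquad R_j=\{r_{i+l}\}_{i,l=0}^j,\qquad R_j^s=\{r_{i+l+1}\}_{i,l=0}^j. \tag{1.1}$$

Call $\alpha$ *admissible* if $\det R_j>0$ and $\det R_j^s>0$ for $j=0,\ldots,\rho-1$. Carriere showed that all large $\alpha$ are admissible. Using Lindsay (1989), he showed that each admissible $\alpha$ gives such an estimator, with $\rho$ distinct positive scales and positive weights. He gave no bound on the shape that is required.

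For integer $\alpha$ this estimator is a phase-type distribution with $\rho\alpha$ phases. Here a *phase-type distribution with $N$ phases* is the law of the time to absorption of a continuous-time Markov chain with $N$ transient states. Its density is

$$f(t)=p\,e^{-tA}A\mathbf 1, \tag{1.2}$$

where $p$ is a probability vector and $-A$ is the generator restricted to the transient states. The chain is *acyclic* if no state can be re-entered. The number of phases governs the cost of the ruin and queueing calculations for which these distributions are fitted.

Let $\alpha^*$ be the least admissible integer, and let $N^*$ be the least number of phases with which $\hat m_1,\ldots,\hat m_{2\rho-1}$ can be reproduced. The number $\alpha^*$ is found by checking determinants, whereas $N^*$ involves a search over all Markov chains. This paper asks whether a large $\alpha^*$ is a weakness of the gamma construction or an obstacle to every chain. We will prove that, for every sample,

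$$\frac{\alpha^*}{C\rho}\le N^*\le\rho\,\alpha^*. \tag{1.3}$$

In section 2 we will match the first $k$ moments of an arbitrary chain with $N$ phases by a gamma mixture of shape at most $CkN$, and by an acyclic chain with at most $Ck(N+k)$ phases. In section 3 we will show that both quantities can be as large as $ckN$ whenever $k\ge2$ and $N\ge3$. In section 4 we will deduce (1.3) and show that its left side has the right order. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, while numbered constants are fixed. Our results concern orders of magnitude, and the constants that the proofs give are too crude for numerical use.

## 2. A GAMMA MIXTURE WITH THE MOMENTS OF A GIVEN CHAIN

Write $m_j$ for the moments of a phase-type distribution with $N$ phases. Aldous and Shepp (1987) proved that $m_2/m_1^2\ge(N+1)/N$. O'Cinneide (1991) strengthened this to a convex ordering, and He, Horváth, Horváth and Telek (2019) obtained further moment bounds. Yu, Zhu and Weng (2026) and Gottlieb et al. (2026) extended the inequality $m_1m_3/m_2^2\ge(N+2)/(N+1)$ from acyclic chains to all chains. With $m_j$ in place of $\hat m_j$, the two ratio inequalities say that $\det R_1$ and $\det R_1^s$ are nonnegative at $\alpha=N$.

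Johnson and Taaffe (1989) had already matched moments with gamma mixtures of integer shape. For three moments, Bobbio, Horváth and Telek (2005) found minimal acyclic chains and Osogami and Harchol-Balter (2006) found nearly minimal ones. Sherzer, Resheff and Telek (2025) review the methods for more moments and fit up to twenty numerically, but leave minimality open. We know of no earlier result that determines the least number of phases, within a factor depending only on $k$, for an arbitrary number $k$ of moments.

For acyclic chains the comparison with gamma mixtures is classical, and we record it first.

**Lemma 1.** a) If $\alpha<\alpha'$, then $\Theta G_\alpha$ has the law of $\Theta BG_{\alpha'}$, where $B$ is an independent beta variable with parameters $\alpha$ and $\alpha'-\alpha$.

b) An acyclic phase-type distribution with $N$ phases is a gamma mixture of shape $N$.

*Proof:* Part a) is the beta-gamma identity. For b), condition on the $l\le N$ states that are visited. The absorption time is then $\sum_{i\le l}\theta_iE_i$, with independent standard exponential $E_i$. This is the product of $\sum E_i$ and the independent variable $\sum\theta_iE_i/\sum E_i$. Now apply a). ■

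With cycles the number of visits is unbounded and this argument fails. We will instead show that a polynomial whose mean is nonnegative under enough Erlang laws $\theta G_l$ has a positive mean under the chain. To do so we write the absorption time as a mixture of infinitely divisible variables, most of which have many jumps. Throughout this section $k\ge1$, and $Q$ is a real polynomial of degree at most $k$. The next lemma says that weighting by $|Q|$ cannot add many more than $k$ jumps.

**Lemma 2.** Let $X$ be the sum of the points of a Poisson process $\Pi$ on $(0,\infty)$ with intensity $\nu$, and suppose that $X$ has finite moments. If $0\le\psi\le1$ and $\eta=\int\psi\,d\nu<\infty$, then

$$E\Big(|Q(X)|\,2^{\sum_{y\in\Pi}\psi(y)}\Big)\le2^ke^{4\eta}E|Q(X)|.$$

*Proof:* Mark each point $y$ independently with probability $\psi(y)$. Then $X=W+Y_1+\cdots+Y_J$, where $W$ is the sum of the unmarked points, $J$ is Poisson with mean $\eta$, the $Y_i$ are identically distributed, and all these variables are independent. Since $2^\psi\le1+\psi$, it suffices to bound $E(|Q(X)|2^J)$.

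Let $a_j=E|Q(W+Y_1+\cdots+Y_j)|$ and $\Delta_yQ(x)=Q(x+y)-Q(x)$. We have

$$Q(W+Y_1+\cdots+Y_j)=\sum_{S\subset\{1,\ldots,j\}}\Big(\prod_{i\in S}\Delta_{Y_i}\Big)Q(W),$$

and the terms with $|S|>k$ vanish. Expanding the other terms gives $a_j\le\sum_{l\le k}\binom jl2^{j-l}a_l$. Therefore

$$e^{-\eta}\sum_{j\ge0}\frac{(2\eta)^j}{j!}a_j\le e^{4\eta}e^{-\eta}\sum_{l\le k}\frac{(2\eta)^l}{l!}a_l\le2^ke^{4\eta}E|Q(X)|.\qquad■$$

We now cut the life of the chain into $K$ random pieces and erase the loops in each piece. The determinant formula used below is classical; see Maybee et al. (1989). Its interpretation through a Poisson process of erased loops is familiar from the theory of loop soups; see Lawler and Limic (2010), chapter 9. Define

$$D(s)=s\operatorname{tr}(sI+A)^{-1},\qquad s>0.$$

**Lemma 3.** Let $X$ have density (1.2) and let $K\ge3$ be an integer. Then $X$ can be realized as the sum of the points of a process $\Pi$ which, given a random number $\lambda>0$ and a random function $0\le h\le KN$, is Poisson with intensity $\nu(dy)=y^{-1}e^{-\lambda y}h(y)\,dy$. Moreover the following hold.

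a) The function $D$ increases from 0 to $N$, and for $0<s_1<s_2$,

$$\int_0^\infty\big(s_2e^{-s_2y}-s_1e^{-s_1y}\big)h(y)\,dy\le K\big(D(s_2)-D(s_1)\big). \tag{2.1}$$

b) Let $\Omega$ be the event that $\lambda X\le2K$ and

$$\lambda\int_0^{1/\lambda}y\,\nu(dy)\ge K/64. \tag{2.2}$$

Then $E(|Q(X)|;\Omega^c)\le2^{k+1}e^{-K/64}E|Q(X)|$ for every $Q$.

*Proof:* Cut $[0,X]$ at $K-1$ independent uniform points into pieces $Z_1,\ldots,Z_K$. Put $\lambda=G_{K-1}/X$, with an independent gamma variable. The joint density of $(\lambda,Z_1,\ldots,Z_K)$ is

$$(K-1)\lambda^{K-2}\;p\Big(\prod_{i=1}^Ke^{-\lambda z_i}e^{-z_iA}\Big)A\mathbf 1. \tag{2.3}$$

For a self-avoiding path $\gamma$ of transient states, let $w(\gamma)\ge0$ be the product of the transition rates along it. Let $A_\gamma$ be $A$ with the rows and columns of the states of $\gamma$ deleted. Empty products and determinants equal 1. The path expansion of a cofactor reads

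$$(sI+A)^{-1}(x,x')=\sum_{\gamma:x\to x'}w(\gamma)g_\gamma(s),\qquad g_\gamma(s)=\frac{\det(sI+A_\gamma)}{\det(sI+A)}.$$

Put $h_\gamma(y)=\operatorname{tr}e^{-yA}-\operatorname{tr}e^{-yA_\gamma}$. Killing the chain on $\gamma$ lowers its return probabilities, so $0\le h_\gamma\le N$. Also $-g_\gamma'(s)/g_\gamma(s)=\int_0^\infty e^{-sy}h_\gamma(y)\,dy$, and hence

$$\frac{g_\gamma(\lambda+s)}{g_\gamma(\lambda)}=\exp\Big(-\int_0^\infty(1-e^{-sy})\,y^{-1}e^{-\lambda y}h_\gamma(y)\,dy\Big).$$

This is the Laplace transform of the law $P_{\gamma,\lambda}$ of the sum of a Poisson process with intensity $y^{-1}e^{-\lambda y}h_\gamma(y)\,dy$. By uniqueness of Laplace transforms,

$$e^{-\lambda z}e^{-zA}(x,x')\,dz=\sum_{\gamma:x\to x'}w(\gamma)g_\gamma(\lambda)P_{\gamma,\lambda}(dz).$$

Substitute this in each factor of (2.3). All coefficients are nonnegative. We may therefore introduce random paths $\gamma_1,\ldots,\gamma_K$ such that, given these paths and $\lambda$, the $Z_i$ are the sums of independent Poisson processes of the kind just described. Let $\Pi$ be their superposition and let $h=\sum_ih_{\gamma_i}$.

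a) If $\operatorname{Re}z>0$ and $s>0$, then

$$\frac d{ds}\operatorname{Re}\frac s{s+z}=\frac{(s^2+|z|^2)\operatorname{Re}z+2s|z|^2}{|s+z|^4}>0.$$

The eigenvalues of $A$ and $A_\gamma$ have positive real parts. So $D$ increases from 0 to $N$, and $D_\gamma(s)=s\operatorname{tr}(sI+A_\gamma)^{-1}$ is nondecreasing. Since $s\int e^{-sy}h_\gamma(y)\,dy=D(s)-D_\gamma(s)$, we obtain (2.1).

b) The vector with coordinates $U_i=\lambda Z_i$ is independent of $X$. Relative to $K$ independent standard exponentials its density is $(K-1)/\sum u_i$, and this density has second moment $(K-1)/(K-2)\le2$. Let $\Omega_0$ be the event that

$$\sum U_i\le2K\qquad\text{and}\qquad\sum U_i\,\mathrm I(U_i\le1)\ge K/8.$$

For independent exponentials the first condition fails with probability at most $(2/e)^K$. The terms in the second condition then have mean $1-2/e>1/4$, so by Hoeffding's inequality it fails with probability at most $e^{-K/32}$. The Cauchy-Schwarz inequality gives $P(\Omega_0^c)\le2e^{-K/64}$, and by independence

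$$E(|Q(X)|;\Omega_0^c)\le2e^{-K/64}E|Q(X)|.$$

Let $\psi(y)=\lambda y\,\mathrm I(\lambda y\le1)$. On $\Omega_0$ we have $\lambda X\le2K$ and $\sum_{y\in\Pi}\psi(y)\ge K/8$. Apply Lemma 2 conditionally on each $(\lambda,h)$ for which (2.2) fails. This gives

$$E(|Q(X)|;\Omega_0\setminus\Omega)\le2^{-K/8}2^ke^{K/16}E|Q(X)|\le2^ke^{-K/64}E|Q(X)|.$$

Adding the two bounds proves b). ■

Next we compare a compound Poisson variable that has many jumps with Erlang laws of a single scale. The proof uses the saddlepoint method, as in Daniels (1954).

**Lemma 4.** There are absolute constants $L,C_1\ge1$ with the following property. Let $Y=w+Z$, where $w\ge0$ is a constant and $Z$ is compound Poisson with a jump measure $\nu_0$ that is carried by $(b/2,b]$ and has total mass $M\ge Lk$. Let $\mu=E(Y)$ and $0<\theta\le Mb^2/(400\mu)$. If $E\,Q(\theta G_l)\ge0$ for all integers $1\le l\le2\mu/\theta$, then

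$$E\,Q(Y)\ge C_1^{-k}E|Q(Y)|.$$

*Proof:* Put $T=\tau\sqrt k$ and $L=(200\tau)^2$, where the absolute constant $\tau\ge3$ will be chosen at the end. Rescale so that $Var(Y)=\int y^2\,d\nu_0=1$. Then $Mb^2\le4$ and $b\mu\ge1$, so that

$$bT\le1/100,\qquad\mu\ge100T,\qquad\theta\mu\le1/100,\qquad\theta T\le10^{-4}. \tag{2.4}$$

Let $\Phi(s)=E(e^{sY})$ and $x_l=\theta(l-1)-\mu$. For real $|x|\le2T$ and complex $|s|\le2T$ define

$$\chi_x(s)=\log\Phi(s)+\theta^{-1}(\mu+x)\log(1-\theta s)+xs.$$

Thus $\Phi(s)(1-\theta s)^{l-1}=\exp(\chi_x(s)-xs)$ when $x=x_l$. We have $\chi_x(0)=\chi_x'(0)=0$, and by (2.4),

$$|\chi_x''(s)-1|=\Big|\int y^2(e^{sy}-1)\,d\nu_0-\frac{\theta(\mu+x)}{(1-\theta s)^2}\Big|\le\frac1{10}. \tag{2.5}$$

*An inversion formula.* Write $Q(y)=\sum q_jy^j$. Then $u(l)=E\,Q(\theta G_l)=\sum q_j\theta^j(l)_j$ is a polynomial in $l$ of degree at most $k$. Define the polynomial $v$ by $v(x_l)=u(l)$, and let $S$ be the maximum of $|v|$ on $[-\sqrt k,\sqrt k]$. Bernstein's bound for the growth of a polynomial away from an interval gives

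$$|v(z)|\le S\big(1+2|z|/\sqrt k\big)^k\quad\text{for all complex }z. \tag{2.6}$$

With $\Delta$ the forward difference in $l$, put

$$V_l(s)=\frac{(1-\theta s)^{l-1}}s\sum_{r=0}^k\Delta^ru(l)\Big(\frac{1-\theta s}{\theta s}\Big)^r.$$

By Newton's formula this rational function equals $\theta\sum_{i\ge l}u(i)(1-\theta s)^{i-1}$ when $|1-\theta s|<1$. It follows that $V_1(s)=\sum q_j\,j!\,s^{-j-1}$ and $V_l-V_{l+1}=\theta u(l)(1-\theta s)^{l-1}$. So for every $l\ge1$ and every circle about 0,

$$Q(y)=\frac1{2\pi i}\oint e^{sy}V_l(s)\,ds. \tag{2.7}$$

Now $\theta^{-r}\Delta^ru(l)$ is a value of $v^{(r)}$ within $k\theta\le\sqrt k$ of $x_l$. By (2.6) and Cauchy's estimate on a circle of radius $\sqrt k$, its modulus is at most $k^{r/2}S(5+2|x_l|/\sqrt k)^k$. Summing a geometric series, we find that

$$|sV_l(s)|\le2S\big(5+2|x_l|/\sqrt k\big)^k|1-\theta s|^{l-1},\qquad3\sqrt k\le|s|\le T. \tag{2.8}$$

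*An upper bound.* Take $|s|=3\sqrt k$ and choose $l$ with $|x_l|\le\theta$. We have $\log\Phi(\operatorname{Re}s)\le\mu\operatorname{Re}s+0.6|s|^2$ and $\log|1-\theta s|\le-\theta\operatorname{Re}s+\theta^2|s|^2/2$. By (2.4) these give $\Phi(\operatorname{Re}s)|1-\theta s|^{l-1}\le e^{|s|^2}$. Hence (2.7) and (2.8) yield

$$E|Q(Y)|\le2S(7e^9)^k. \tag{2.9}$$

*A lower bound.* Let $l_-$ be the greatest integer with $x_l\le-T$, and $l_+$ the least with $x_l\ge T$. By (2.4), $1\le l_-<l_+\le2\mu/\theta$. Thus $v(x_l)\ge0$ for $l_-\le l\le l_+$.

Take expectations in (2.7), with $l=l_-$ and the circle $|s|=T$. On the right half of the circle substitute $V_{l_-}=V_{l_+}+\theta\sum_{l_-\le l<l_+}u(l)(1-\theta s)^{l-1}$. We get

$$E\,Q(Y)=\theta\sum_{l_-\le l<l_+}v(x_l)g(x_l)+\frac1{2\pi i}\int_{\rm left}\Phi V_{l_-}\,ds+\frac1{2\pi i}\int_{\rm right}\Phi V_{l_+}\,ds, \tag{2.10}$$

where

$$g(x)=\frac1{2\pi i}\int_{-iT}^{iT}e^{\chi_x(s)-xs}\,ds.$$

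On either half circle put $\zeta=|\operatorname{Re}s|/T$. For the corresponding $x=x_{l_\pm}$, (2.5) gives

$$\operatorname{Re}(\chi_x(s)-xs)\le T^2\big(\zeta^2-\tfrac12+\tfrac1{20}-\zeta\big)\le-0.45\,T^2.$$

By (2.8), the last two terms of (2.10) have total modulus at most $2S(6+2\tau)^ke^{-0.45T^2}$.

For $|x|\le T+\theta$, (2.5) provides a real $\xi$ with $\chi_x'(\xi)=x$ and $|\xi|\le1.2\,T$. Move the path defining $g(x)$ to the polygon through $-iT$, $\xi-iT$, $\xi+iT$ and $iT$. For $r$ between 0 and $\xi$, convexity gives $\chi_x(r)-xr\le0$. Taylor's formula in the vertical direction then shows that the integrand has modulus at most $e^{-0.45T^2}$ on the horizontal sides. On the vertical side $s=\xi+it$, the exponent is

$$\chi_x(\xi)-x\xi-t^2/2+\epsilon(t),\qquad|\epsilon(t)|\le t^2/20.$$

Here $\chi_x(\xi)-x\xi\ge0.45\xi^2-x\xi\ge-x^2$. Also $\operatorname{Re}e^\epsilon\ge2-e^{|\epsilon|}$, and $\int_{-T}^T(2e^{-t^2/2}-e^{-0.45t^2})\,dt\ge2$ because $T\ge3$. Therefore

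$$\operatorname{Re}g(x)\ge\pi^{-1}e^{-x^2}-Te^{-0.45T^2}.$$

Insert this in (2.10), and use (2.6) and $\theta(l_+-l_-)\le3T$. We obtain

$$E\,Q(Y)\ge\pi^{-1}e^{-k}\,\theta\sum_{|x_l|\le\sqrt k}v(x_l)\;-\;4T^2S(6+2\tau)^ke^{-0.45T^2}. \tag{2.11}$$

It remains to bound the sum from below. Let $J=\lfloor1/(\theta\sqrt k)\rfloor$, so that $1/(2\sqrt k)\le J\theta\le1/\sqrt k$. The points $x_l$ in $[-\sqrt k,\sqrt k]$ include $J$ disjoint progressions, each with $k+1$ terms and step $J\theta$. On that interval the Lagrange basis polynomials of such a progression are bounded by

$$\max_i\frac{(2\sqrt k)^k}{(J\theta)^k\,i!\,(k-i)!}\le\frac{(8k)^k}{k!}\le(8e)^k.$$

So the values of $v$ on each progression add up to at least $S(8e)^{-k}$. The first term of (2.11) is therefore at least $S(8e^2)^{-k}/(2\pi\sqrt k)$. Since $T^2=\tau^2k$, a large absolute $\tau$ makes the second term at most half of this quantity for every $k\ge1$. Comparison with (2.9) completes the proof. ■

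We must now choose the scale $\theta$ so that few phases are used in total. For $\theta$ an integer power of 2, define

$$H(\theta)=2^{35}K\big(1+D(1/\theta)-D(2^{-31}/\theta)\big). \tag{2.12}$$

**Lemma 5.** Let $K\ge1024Lk$, and let $(\lambda,h)$ in Lemma 3 satisfy (2.2). Then there are a measure $\nu_0\le\nu$, carried by an interval $(b/2,b]$ and of total mass $M\ge Lk$, and an integer power $\theta$ of 2, such that $\bar\mu=2K/\lambda+Mb$ satisfies

$$\theta\le Mb^2/(400\bar\mu),\qquad2\bar\mu/\theta\le H(\theta). \tag{2.13}$$

*Proof:* Change the unit of time so that $\lambda=1$. The permitted values of $\theta$ still form a geometric sequence of ratio 2.

Suppose first that $\nu(b/2,b]\ge K$ for some $b\ge1$. Take $\nu_0\le\nu$ on this interval with $M=K$, so that $\bar\mu\le3Kb$. The largest permitted $\theta$ that satisfies the first inequality of (2.13) has $2\bar\mu/\theta\le1600\bar\mu^2/(Mb^2)\le14400K$, as required.

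In the remaining case,

$$\int_1^\infty e^{-2y}h(y)\,dy=\int_1^\infty ye^{-y}\,\nu(dy)\le K\sum_{j\ge0}2^je^{-2^j}\le K. \tag{2.14}$$

Put $\kappa=K/128$. By (2.2) there is $y_0\in(0,1)$ with $\int_{y_0}^1y\,d\nu=\kappa$, and

$$\int_0^{y_0}h(y)\,dy\ge\kappa,\qquad\int_{y_0}^1h(y)\,dy\le e\kappa\le K. \tag{2.15}$$

For those $i\ge1$ with $b_i=2^iy_0<2$, let $M_i$ be the $\nu$-measure of $(b_i/2,b_i]\cap(0,1]$. Then $\kappa\le\sum M_ib_i\le2\kappa$. The indices with $M_i<Lk$ contribute less than $4Lk\le\kappa/2$ to this sum. So some index has both $M_i\ge Lk$ and $M_ib_i\ge2^{-i-1}\kappa$.

Let $\nu_0$ be the corresponding restriction of $\nu$. Then $Mb^2\ge\kappa y_0/2$ and $\bar\mu\le3K$. Choose $\theta$ with $2^{-20}y_0<\theta\le2^{-19}y_0$. The first inequality of (2.13) holds, and $2\bar\mu/\theta\le2^{23}K/y_0$. If $1/y_0\le2^{12}$ we are done.

Otherwise put $s_2=1/y_0$ and $s_1=2^{-11}s_2>2$. By (2.14) and (2.15), the left side of (2.1) is at least

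$$(s_2/e-s_1)\kappa-2Ks_1\ge2^{-10}Ks_2.$$

Thus $1/y_0\le2^{10}(D(s_2)-D(s_1))$. Since $2^{-31}/\theta\le s_1<s_2\le1/\theta$, the second inequality of (2.13) follows. ■

We can now prove the main result.

**Theorem 6.** There is an absolute constant $C$ such that, for all $k,N\ge1$, the first $k$ moments of any phase-type distribution with $N$ phases are also the first $k$ moments of

a) a gamma mixture $\Theta G_\alpha$ with $\Theta>0$ and an integer shape $\alpha\le CkN$, and

b) an acyclic phase-type distribution with at most $Ck(N+k)$ phases.

*Proof:* Let $K=C_2k$, where the integer $C_2\ge1024L$ is so large that $2^{k+2}e^{-K/64}<C_1^{-k}$ for all $k\ge1$. Realize the given variable $X$ as in Lemma 3. Let $\mathcal E$ be the family of laws $\theta G_l$, where $\theta$ is an integer power of 2 and $l$ is an integer with $1\le l\le H(\theta)$. We claim that if $Q\not\equiv0$ has a nonnegative mean under every law in $\mathcal E$, then $E\,Q(X)>0$.

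Write $E'$ for expectation given $(\lambda,h)$. Suppose that (2.2) holds, and take $\nu_0$ and $\theta$ from Lemma 5. Conditionally $X=W+Z$, where $Z$ is compound Poisson with jump measure $\nu_0$ and $W\ge0$ is independent of $Z$. For each value $w\le2K/\lambda$ of $W$, the mean of $w+Z$ is at most $\bar\mu$. So Lemma 4 applies to $w+Z$, by (2.13). Since $W\le2K/\lambda$ on $\Omega$, we find that

$$E'Q(X)\ge C_1^{-k}E'(|Q(X)|;\Omega)-E'(|Q(X)|;\Omega^c).$$

This inequality is trivial when (2.2) fails. Taking expectations and using Lemma 3 b), we get

$$E\,Q(X)\ge\big(C_1^{-k}-2^{k+2}e^{-K/64}\big)E|Q(X)|>0,$$

which proves the claim.

It follows that $(m_1,\ldots,m_k)$ lies in the convex hull of the moment vectors of $\mathcal E$. Otherwise a hyperplane through this point, with the hull on one side, would give a polynomial that contradicts the claim. By Carathéodory's theorem, a mixture of at most $k+1$ laws in $\mathcal E$ has the moments $m_1,\ldots,m_k$.

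Each of these laws has shape at most $2^{35}K(N+1)$, and so Lemma 1 a) gives a).

For b), use one series of $\lfloor H(\theta)\rfloor$ phases of mean $\theta$ for each of the at most $k+1$ scales that occur. Entering the series at a suitable place produces any $\theta G_l$ in $\mathcal E$. Over all integer powers of 2, the differences $D(1/\theta)-D(2^{-31}/\theta)$ telescope to $31N$. By (2.12) the total number of phases is at most $2^{35}K(k+1+31N)$. ■

## 3. A CHAIN WITH FEEDBACK

Lemma 1 b) and the two ratio inequalities quoted in section 2 might suggest that a shape of order $N$ is always enough. In this section we will show that the factor $k$ is needed. We use Erlang chains with feedback, which are the building blocks of Mocanu and Commault (1999). Place $N$ phases of rate $N$ in series, and return from the last to the first with probability $\varepsilon$. The absorption time is

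$$X=G_{NJ}/N,\qquad P(J=j)=(1-\varepsilon)\varepsilon^{j-1},\quad j\ge1. \tag{3.1}$$

The next lemma treats small, intermediate and large $N$ in turn.

**Lemma 7.** Suppose that the first $k$ moments of $X$ in (3.1) are those of $Y=\Theta G_\alpha$. Let $a$ and $d$ denote positive integers.

a) If $N=3$ and $\varepsilon=1/8$, then $\alpha\ge ck-C$.

b) If $\varepsilon=e^{-200}/2$, $k\ge300a$ and $8\varepsilon^{-4}\le N\le e^{a/2}$, then $\alpha>\varepsilon^4aN/8$.

c) There is an absolute constant $C_3>1$ such that, if $k\ge12d$, $N\ge C_3^d$ and $\varepsilon=N^{-1/(3d)}$, then $\alpha>dN$.

*Proof:* a) Here $E(e^{-sX})=7/(8P(s))$, where $P(s)=(1+s/3)^3-1/8$ has a nonreal zero $s_0$. The function

$$\Psi(s)=7/8-P(s)\,E(1+s\Theta)^{-\alpha}$$

is analytic off $(-\infty,0]$, and $\Psi(s_0)=7/8$. Fix a smooth bounded domain that contains $s_0$ and the disc $|s-1/4|\le1/8$, and whose closure avoids $(-\infty,0]$. On this closure $|1+s\Theta|\ge c$, so that $|\Psi|\le C^{\alpha+1}$.

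Since $E(e^X)<\infty$, we have $m_k\le Ck!$. On the disc, Taylor's formula therefore gives

$$|E(e^{-sX})-E(e^{-sY})|\le2|s|^km_k/k!\le C2^{-k},$$

and hence $|\Psi|\le C2^{-k}$ there. Let $\delta\in(0,1)$ be the harmonic measure at $s_0$ of the boundary of the disc, in the domain with the disc removed. Because $\log|\Psi|$ is subharmonic,

$$7/8\le(C2^{-k})^\delta\,C^{(\alpha+1)(1-\delta)}.$$

Taking logarithms proves a).

b) Suppose not. By Lemma 1 a) we may take $\alpha=\varepsilon^4aN/8$, which is at least $a$. Since $(1-100/N)^{-N}\le e^{200}$, we have $E(e^{100X})\le1/\varepsilon$. So $m_r\le r!/(\varepsilon100^r)$ for every $r$. Also $m_a\ge E(J^a)\ge(\varepsilon a)^a$.

Let $X'$, $Y'$ and $\Theta'$ have the laws of $X$, $Y$ and $\Theta$ weighted by $x^a$ and normalized. Using $(a+r)!\le2^{a+r}a^ar!$, we get

$$E(X'^r)=m_{a+r}/m_a\le\varepsilon^{-2a}\,r!\,50^{-r}. \tag{3.2}$$

Let $\omega=N\tan(2\pi/N)$, so that $2\pi\le\omega\le10$. The first $299a$ moments of $X'$ and $Y'$ agree. Taylor's formula and (3.2) give

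$$|E(e^{i\omega X'})-E(e^{i\omega Y'})|\le2\varepsilon^{-2a}5^{-299a}\le e^{-a}. \tag{3.3}$$

Now $X'=G_M/N$ for a random integer $M$ that is congruent to $a$ modulo $N$. Hence

$$E(e^{i\omega X'})=e^{2\pi ia/N}E\big(\cos^M(2\pi/N)\big).$$

By (3.2) with $r=a$, $E(M)=NE(X')\le N\varepsilon^{-2}a/50$. Put $\eta=\varepsilon^{-2}a/N$. Jensen's inequality and the bound $\cos(2\pi/N)\ge e^{-4\pi^2/N^2}$ show that $|E(e^{i\omega X'})|\ge e^{-\eta}$.

On the other hand $Y'=\Theta'G_{\alpha+a}$, and $E(\Theta^a)=m_a/(\alpha)_a\ge(\varepsilon a/(2\alpha))^a$. For $t=\varepsilon a/(2e\alpha)$ we have $P(\Theta'\le t)\le t^a/E(\Theta^a)\le e^{-a}$. Since $\omega t\ge\varepsilon a/\alpha$,

$$|E(e^{i\omega Y'})|\le e^{-a}+\big(1+\varepsilon^2a^2/\alpha^2\big)^{-\alpha/2}\le e^{-a}+e^{-\varepsilon^2a^2/(4\alpha)}=e^{-a}+e^{-2\eta}.$$

So (3.3) implies that $e^{-\eta}(1-e^{-\eta})\le2e^{-a}$. But $1/N\le\eta\le a/4$, and so the left side is at least $e^{-a/4}/(2N)\ge e^{-3a/4}/2$. This forces $e^{a/2}\le16$, which contradicts $N\le e^{a/2}$.

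c) Suppose not. By Lemma 1 a) we may take $\alpha=dN$. Define linear functionals on polynomials by $\Lambda_j(x^r)=d^r(Nj)_r/(\alpha)_r$. For every polynomial $q$ of degree at most $12d$,

$$E\,q(\alpha\Theta)=(1-\varepsilon)\sum_{j\ge1}\varepsilon^{j-1}\Lambda_j(q). \tag{3.4}$$

Checking monomials shows that $\alpha\Lambda_j((x-j)q)=\Lambda_j(x(d-x)q')$. Thus the numbers $e_r=\Lambda_j((x-j)^r)$ satisfy $e_0=1$, $e_1=0$ and

$$(\alpha+r)e_{r+1}=r\big(j(d-j)e_{r-1}+(d-2j)e_r\big).$$

In particular $e_2=j(d-j)/(\alpha+1)$. We may assume that $N\ge144$. For $r\le12d$ we have $r/(\alpha+r)\le12/N$, and induction gives $|e_r|\le(6(d+j)/\sqrt N)^r$.

Take the nonnegative polynomial

$$q(x)=d^{-12d}\prod_{i=1}^d(x-i)^4\prod_{i=d+1}^{5d}(x-i)^2.$$

On the circle $|x-j|=d+j$ we have $|q|\le(6+6j/d)^{12d}\le B_j$, where $B_j=6^{12d}e^{12j}$. By Cauchy's estimate, the $r$-th term of

$$\Lambda_j(q)=\sum_rq^{(r)}(j)\,e_r/r!$$

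has modulus at most $B_j(6/\sqrt N)^r$. Hence $|\Lambda_j(q)|\le2B_j$, and the terms with $r\ge3$ contribute at most $432B_jN^{-3/2}$.

For $j\le5d$ the terms with $r=0,1$ vanish. The term with $r=2$ is zero for $j\le d$ and negative for $d<j\le5d$. At $j=d+1$ we have $e_2\le-1/N$ and

$$q''(d+1)/2=d^{-12d}(d!)^4\big((4d-1)!\big)^2\ge e^{-12d}.$$

If $C_3$ is large, then $\varepsilon e^{12}\le1/2$. Since $\varepsilon^d=N^{-1/3}$, the sum in (3.4) is at most

$$-e^{-12d}N^{-4/3}+C^d\big(N^{-3/2}+N^{-5/3}\big),$$

where the last term accounts for $j>5d$. This is negative when $N\ge C_3^d$ and $C_3$ is large enough, which contradicts $q\ge0$. ■

**Theorem 8.** There is an absolute constant $c_1>0$ with the following property. For all $k\ge2$ and $N\ge3$ there is a phase-type distribution with $N$ phases whose first $k$ moments are not those of

a) any gamma mixture of shape at most $c_1kN$, nor those of

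b) any acyclic phase-type distribution with at most $c_1kN$ phases.

*Proof:* If $\Theta G_\alpha$ has the first two moments of $G_N$, then $1+1/N\ge1+1/\alpha$, so that $\alpha\ge N$. This proves a) for $k$ below any fixed absolute constant.

For larger $k$, put $a=\lfloor k/300\rfloor$ and $N_0=8(2e^{200})^4$. If $N<N_0$, use Lemma 7 a) and add unused phases. If $N_0\le N\le e^{a/2}$, use Lemma 7 b). If $N>e^{a/2}$, use Lemma 7 c) with

$$d=\big\lfloor\min\{k/12,\;a/(2\log C_3)\}\big\rfloor.$$

Each case gives $\alpha\ge ckN$, and a) follows. Part b) follows from a) and Lemma 1 b). ■

Theorems 6 and 8 show that the worst-case shape has exact order $kN$ for all $k\ge2$ and $N\ge3$. When $N\ge k\ge3$, the worst-case number of acyclic phases also has exact order $kN$. In that range, cycles can reduce the number of phases needed for $k$ moments by a factor of order $k$, and by no more. When $k$ is much larger than $N$, the acyclic number lies between $ckN$ and $Ck^2$, and we have not determined its order.

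## 4. THE MOMENT-TYPE ESTIMATOR

We return to the numbers $\alpha^*$ and $N^*$ of section 1. Part a) of the following result holds for every sample, whatever distribution produced it.

**Theorem 9.** a) For any $n\ge\rho$ distinct positive observations,

$$\frac{\alpha^*}{C\rho}\le N^*\le\rho\,\alpha^*.$$

The moment-type estimator with shape $\alpha^*$ requires exactly $\rho\alpha^*$ phases, and this is at most $C\rho^2N^*$.

b) For every $\rho\ge2$ there is a phase-type distribution $F$ such that, for independent observations from $F$, almost surely $\alpha^*\ge c\rho N^*$ for all large $n$. The estimator then requires at least $c\rho^2N^*$ phases.

*Proof:* a) The estimator is represented by $\rho$ series of $\alpha^*$ phases each, so $N^*\le\rho\alpha^*$. Its Laplace transform has $\rho$ poles of multiplicity $\alpha^*$, while that of (1.2) has at most $N$ poles, counted with multiplicity. So it has no smaller representation.

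Apply Theorem 6 a), with $k=2\rho-1$, to a chain with $N^*$ phases that reproduces the empirical moments. These moments are then those of $\Theta G_\alpha$, with $\Theta>0$ and an integer $\alpha\le C\rho N^*$. By Lemma 1 a), the numbers $\hat m_j/(\alpha+1)_j$ for $j\le2\rho-1$ are the moments of $\Theta B$, which has a density on $(0,\infty)$. The matrices (1.1) of such a variable are positive definite. Thus $\alpha+1$ is admissible, and $\alpha^*\le C\rho N^*$.

b) Take any $N\ge2\rho$. Let $X$ be given by Theorem 8 with $k=2\rho-2$, and put $\alpha=c_1kN$. Let $\mathcal M$ be the set of vectors of the first $2\rho-1$ moments of gamma mixtures of shape $\alpha$. The vector of $X$ is not in the closure of $\mathcal M$. Indeed, the mixing variables of an approximating sequence would have bounded moments of order $2\rho-1$, and a weak limit of a subsequence would match the first $2\rho-2$ moments of $X$.

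Let $F$ give weight $1-\delta$ to the law of $X$ and weight $\delta/(2\rho)$ to each of $2\rho$ exponential laws with distinct means. For small $\delta>0$, the moment vector of $F$ is still outside the closure of $\mathcal M$. The moment vectors of the exponentials are affinely independent, by Vandermonde's determinant. Redistributing the weight $\delta$ among them therefore fills a neighbourhood of the moment vector of $F$ with vectors that are attained with $N+2\rho\le2N$ phases.

By the strong law of large numbers, the empirical moment vector eventually lies in this neighbourhood and outside $\mathcal M$. Then $N^*\le2N$. By Lemma 1 a) we also have $\alpha^*>\alpha\ge c_1\rho N$, and b) follows. ■

The proof of part a) applies without change to the first $2\rho-1$ moments, assumed finite, of any distribution on $(0,\infty)$ with at least $\rho$ points of support.
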